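# Optimal Selection with an Unknown Mean: When Does Prior Uncertainty Pay?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ normally distributed offers has to be selected, and rewards are discounted by a factor $\beta<1$. The offers have known variance $\nu$, and their unknown mean has a normal prior with variance $b$. We determine when one pair $(b,\nu)$ is better than another for every horizon and every prior mean. Both with and without recall, the answer consists of three explicit inequalities. In particular, the value is increasing in $b$ for $b\ge\nu(2\beta-1)/(1-\beta)$, and this bound is sharp for every $n\ge2$. Thus a conjecture of Müller (1996) is false, and for $\beta\le1/2$ its opposite holds. The monotonicity extends to log-concave offers and priors. The main tool is a Sudakov-Fernique inequality for optimal stopping of arbitrary Gaussian sequences.

**Keywords:** Optimal Selection, Prior Variance, Recall, Gaussian Comparison Inequalities, Likelihood Ratio Order, Monotonicity.

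## 1 Introduction

Uncertainty about the mean of the offers affects a seller in two ways. It spreads out the offers, and for a known distribution a greater spread is an advantage, cf. Kohn and Shavell (1974). But it also makes a good offer harder to recognize, since a high observation may only indicate a high mean.

We ask which effect prevails in the normal model of DeGroot (1968). Müller (1996) studied the dependence of this model on its prior. He observed that, without recall and without discounting, the value decreases with the prior variance, and he conjectured that this remains true under discounting. For bandit problems the opposite monotonicity is known, see Yao (2006) and Yu (2011). The influence of dependence on stopping values has been studied by Rinott and Samuel-Cahn (1987, 1991), and the optimal policy for normal offers with recall by Baucells and Zorc (2025). I know of no earlier comparison of prior variances in the discounted selection problem.

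Call the pair $(b,\nu)$ of prior variance and sampling variance a *market*. Our question is: when is one market better than another, whatever the horizon and the common prior mean? Theorem 4.3 shows that without recall this happens if and only if none of the three numbers

$$b+\nu,\qquad \frac{\nu+(1-\beta)b}{\sqrt{b+\nu}},\qquad \nu+(1-\beta)^2b$$

is smaller in the first market than in the second. With recall, the last number has to be replaced by $\nu$.

It follows that the conjectured inequality fails, at some horizon and some prior mean, for *every* pair of distinct prior variances. Beyond an explicit threshold it is reversed for all horizons and all prior means. The conjecture becomes true if $b+\nu$ is held fixed instead of $\nu$.

Section 2 introduces the model. In section 3 we prove a comparison inequality for Gaussian stopping problems, by carrying the interpolation argument of Chatterjee (2005) through the value iteration. Section 4 contains the main results, first for normal and then for log-concave offers. Section 5 gives numerical examples.

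## 2 The Selection Model.

Let $\theta\sim\mathcal N(x,b)$ with $b\ge0$, and let $X_k=\theta+\varepsilon_k$. Here the $\varepsilon_k$ are i.i.d. $\mathcal N(0,\nu)$ with $\nu>0$, independent of $\theta$. The offer available at time $k$ is $Y_k=X_k$ without recall, and $Y_k=\max\{X_1,\dots,X_k\}$ with recall. For an observation cost $c$ and a discount factor $\beta\in(0,1)$ the **value** is

$$W_n(x,b,\nu):=\sup_{1\le\tau\le n}E\Big[\beta^\tau Y_\tau-c\sum_{k=0}^{\tau-1}\beta^k\Big], \tag{2.1}$$

where $\tau$ ranges over the stopping times of the offers.

The function $V_n(x,b,s)$ of Müller (1996) allows an additional offer $s$ at time $0$. Without recall $V_n=\max\{s,W_n\}$, so $W_n$ is the control limit and the conjecture says that $b\to W_n$ is decreasing. With recall $W_n$ is the limit of $V_n$ for $s\to-\infty$. The words increasing and decreasing are used in the weak sense.

With $d=c/(1-\beta)$ the reward in (2.1) equals $\beta^\tau(Y_\tau+d)-d$. The cost therefore amounts to a shift of all offers, and **we assume $c=0$ from now on**.

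After $j$ observations $\theta$ has a posterior mean $m_j$ and the posterior variance $b_j=b\nu/(\nu+jb)$. We have $\operatorname{Var}m_j=b-b_j$ and $\operatorname{Cov}(X_i,m_j)=\operatorname{Cov}(X_i,\theta)=b$ for $i\le j$. Hence, if $q_1+\dots+q_j=1$,

$$\operatorname{Var}\Big(\sum_{i\le j}q_iX_i-\gamma m_j\Big)=\nu\sum_{i\le j}q_i^2+(1-\gamma)^2b-\gamma^2b_j. \tag{2.2}$$

The central quantities will be

$$w_j(\gamma):=\operatorname{Var}(X_j-\gamma m_j)=w_\infty(\gamma)-\gamma^2b_j,\qquad w_\infty(\gamma):=\nu+(1-\gamma)^2b,$$

for $0\le\gamma<1$. Note that

$$\sqrt{w_1(\gamma)}=\frac{\nu+(1-\gamma)b}{\sqrt{b+\nu}}. \tag{2.3}$$

**Example 2.1.** Without recall $W_2=\beta^2x+\beta E(X_1-\beta m_1)^+$. Hence

$$W_2(0,b,\nu)=\frac{\beta}{\sqrt{2\pi}}\cdot\frac{\nu+(1-\beta)b}{\sqrt{b+\nu}}, \tag{2.4}$$

which is unbounded in $b$. This already contradicts the conjecture. $\square$

For longer horizons the usual induction with the convex order is not available. The vector $(X_1,m_1)$ lives on a line of slope $b/(b+\nu)$, and two such vectors with different slopes are not comparable in that order.

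## 3 Comparison of Gaussian Stopping Problems.

In this section $X$ and $X'$ are arbitrary Gaussian vectors in $\mathbb R^n$ with the same mean. Each is observed one coordinate at a time. The forecasts $Z_j:=E[X\mid X_1,\dots,X_j]\in\mathbb R^n$ have independent Gaussian increments. Let $K_j$ be the covariance matrix of $Z_j$, and define $K_j'$ in the same way from $X'$. We put

$$D_j:=K_j'-K_j,\qquad D_j[a]:=a^\top D_ja.$$

In particular $D_0=0$.

Let the rewards $g_j:\mathbb R^n\to\mathbb R$ be smooth, with bounded derivatives of every order $\ge1$, and let $g_j$ depend only on the first $j$ coordinates. For $t\in[0,1]$ let $\xi_j^t$ be a centered Gaussian vector with covariance

$$(1-t)(K_j-K_{j-1})+t(K_j'-K_{j-1}').$$

Fix $\lambda>0$. We use the smoothed value iteration familiar from dynamic logit models, cf. Rust (1987). It starts from $U_n=g_n$ and is given by

$$C_j(t,z)=E\,U_{j+1}(t,z+\xi_{j+1}^t),\qquad U_j=\frac1\lambda\log\big(e^{\lambda g_j}+e^{\lambda C_j}\big). \tag{3.1}$$

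Put $\pi_j:=e^{\lambda(g_j-U_j)}\in(0,1]$ and

$$\Gamma_j:=\operatorname{tr}(D_j\nabla^2g_j)+\lambda(1-\pi_j)\,D_j[\nabla g_j-\nabla C_j],\qquad 1\le j\le n,$$

where the second term is absent for $j=n$.

**Lemma 3.1** *If $\Gamma_j(t,z)\ge-\eta$ for all $j,t,z$, then*

$$\sup_\tau Eg_\tau(X)\ \le\ \sup_\tau Eg_\tau(X')+\frac\eta2+\frac{\log n}{\lambda}.$$

**Proof.** (i) Let $F$ be smooth with bounded derivatives of order $\ge1$. Represent $\xi_j^t$ as $\sqrt{1-t}\,\xi_j^0+\sqrt t\,\xi_j^1$ with independent summands. Gaussian integration by parts gives, for $0<t<1$,

$$2\frac{d}{dt}EF(z+\xi_j^t)=E\operatorname{tr}\big((D_j-D_{j-1})\nabla^2F(z+\xi_j^t)\big). \tag{3.2}$$

By backward induction, $U_j$ and $C_j$ are continuous and have bounded $z$-derivatives of every order $\ge1$ and a bounded $t$-derivative. So we may differentiate under the expectation.

Define $\mathcal A_jF:=2\partial_tF+\operatorname{tr}(D_j\nabla^2F)$. From (3.2) we get

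$$\mathcal A_jC_j(t,z)=E\,(\mathcal A_{j+1}U_{j+1})(t,z+\xi_{j+1}^t).$$

For $j<n$ the chain rule yields $\partial_tU_j=(1-\pi_j)\partial_tC_j$ and

$$\nabla U_j=\pi_j\nabla g_j+(1-\pi_j)\nabla C_j, \tag{3.3}$$

$$\nabla^2U_j=\pi_j\nabla^2g_j+(1-\pi_j)\nabla^2C_j+\lambda\pi_j(1-\pi_j)(\nabla g_j-\nabla C_j)(\nabla g_j-\nabla C_j)^\top.$$

Hence $\mathcal A_jU_j=\pi_j\Gamma_j+(1-\pi_j)\mathcal A_jC_j$. Since $\mathcal A_nU_n=\Gamma_n$, induction gives $2\partial_tC_0=\mathcal A_0C_0\ge-\eta$. Thus

$$C_0(0,EX)\le C_0(1,EX)+\eta/2.$$

(ii) Let $\bar U_j,\bar C_j$ be defined as in (3.1), but with $\bar U_j=\max\{g_j,\bar C_j\}$. Then $\bar C_0(0,EX)$ and $\bar C_0(1,EX)$ are the two stopping values. Induction shows

$$0\le U_j-\bar U_j\le\lambda^{-1}\log(n-j+1),$$

and the assertion follows. $\square$

**Theorem 3.2** *Let $\delta\ge0$. Assume that for every $1\le j<n$ and every probability vector $(p_{j+1},\dots,p_n)$*

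$$\operatorname{Var}\Big(X_j-\sum_{k>j}p_kE[X_k\mid X_1,\dots,X_j]\Big)\le\operatorname{Var}\Big(X_j'-\sum_{k>j}p_kE[X_k'\mid X_1',\dots,X_j']\Big)+\delta.$$

*Then $\sup_\tau EX_\tau\le\sup_\tau EX_\tau'+\sqrt{2\delta\log n}$.*

**Proof.** Take $g_j(z)=z_j$. By (3.3) and induction, $\nabla C_j$ is a probability vector supported on $\{j+1,\dots,n\}$. The assumption therefore gives $\Gamma_j\ge-\lambda\delta$. Apply Lemma 3.1 and take the infimum over $\lambda$. $\square$

**Remark.** The Sudakov-Fernique inequality compares expected maxima by means of the variances of $X_j-X_k$. These variances do not order stopping values. For a standard normal $\xi$ they agree for the vectors $(\xi,0)$ and $(0,\xi)$, whose stopping values are $1/\sqrt{2\pi}$ and $0$.

## 4 Comparison and Monotonicity Results.

### A. Normal offers.

We consider two markets $(b,\nu)$ and $(b',\nu')$. Primes refer to the second one, and $\Delta$ denotes the primed minus the unprimed quantity. The relevant conditions are

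$$b+\nu\le b'+\nu', \tag{4.1}$$

$$\frac{\nu+(1-\beta)b}{\sqrt{b+\nu}}\le\frac{\nu'+(1-\beta)b'}{\sqrt{b'+\nu'}}, \tag{4.2}$$

$$\nu+(1-\beta)^2b\le\nu'+(1-\beta)^2b', \tag{4.3}$$

$$\nu\le\nu'. \tag{4.4}$$

Observe that (4.3) is a convex combination of (4.1) and (4.4).

**Lemma 4.1** *Conditions (4.1), (4.2) and (4.3) imply $\Delta w_j(\gamma)\ge0$ for all $j\ge1$ and $\gamma\in[0,\beta]$.*

**Proof.** By (2.3) the function $\sqrt{w_1(\gamma)}$ is affine in $\gamma$. So (4.1) and (4.2) give $\Delta w_1(\gamma)\ge0$ on $[0,\beta]$. Since $w_\infty(\gamma)$ is affine in $(1-\gamma)^2$, (4.1) and (4.3) give $\Delta w_\infty(\gamma)\ge0$ there. If $\Delta\nu>0$, then (4.1) also gives

$$\Delta w_\infty(\gamma)\ge(1-(1-\gamma)^2)\Delta\nu\ge\gamma^2\Delta\nu.$$

Together these facts say

$$\Delta w_\infty(\gamma)\ge\gamma^2\max\{0,\Delta b_1,\Delta\nu\}.$$

Now write $b_j=b_1\nu/(\nu+kb_1)$ with $k=j-1$. The partial derivatives of this expression with respect to $b_1$ and $\nu$ are nonnegative. Their sum is $(\nu^2+kb_1^2)/(\nu+kb_1)^2\le1$. Hence $\Delta b_j\le\max\{0,\Delta b_1,\Delta\nu\}$, which proves the assertion. $\square$

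The next lemma shows that all quantities in (4.1)–(4.4) can be recovered from the values. We fix a market, write $W_n(x)$ for its value, and put $R_j(\gamma):=w_j(\gamma)/(1-\gamma)^2$.

**Lemma 4.2** *Let $n\ge2$.*

*a) In both models $x^{-2}\log(W_n(x)-\beta x)\to-1/(2R_1(\beta))$ as $x\to\infty$.*

*b) Without recall $x^{-2}\log(W_n(x)-\beta^nx)\to-1/(2R_{n-1}(\beta))$ as $x\to-\infty$.*

*c) With recall $W_2(x)-\beta^2x\to\beta^2\sqrt{\nu/\pi}$ as $x\to-\infty$.*

*d) In both models $x^{-2}\log\sup_kW_k(x)\to-1/(2(b+\nu))$ as $x\to-\infty$.*

**Proof.** We use two facts. First, if $G_x\sim\mathcal N(K-a|x|,v)$ with constants $K\in\mathbb R$ and $a,v>0$, then

$$x^{-2}\log EG_x^+\to-a^2/(2v)\qquad(|x|\to\infty).$$

We call this limit the exponent of $EG_x^+$. Second, with $u=\gamma/(1-\gamma)$ we have

$$R_j(\gamma)=b+\nu(1+u)^2-b_ju^2.$$

Since $b_j\le\nu$ and $b_j$ decreases in $j$, this is increasing in $j$ and in $\gamma$.

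a) The rules that accept the current offer at time $1$ or $2$ show

$$W_n(x)-\beta x\ge\beta E(\beta m_1-X_1)^+.$$

For an upper bound let $S=\sum_{i=2}^n|X_i-m_1|$. This variable is independent of $X_1$, and $K=ES$ does not depend on $x$. For $k\ge2$ we have $\beta^kY_k\le\beta^2(\max\{0,X_1,m_1\}+S)$. Conditioning on $X_1$ gives

$$W_n(x)-\beta x\le E(K+\beta m_1-X_1)^++E(K-(1-\beta)X_1)^++E(K-X_1)^+.$$

The lower bound and the first summand have the asserted exponent. The other two summands have the exponent $-1/(2R_1(0))$, which is not larger.

b) For every stopping time,

$$E\beta^\tau X_\tau-\beta^nx=\sum_{k<n}\beta^kE\big[1_{\{\tau=k\}}(X_k-\beta^{n-k}m_k)\big].$$

Therefore

$$\beta^{n-1}E(X_{n-1}-\beta m_{n-1})^+\le W_n(x)-\beta^nx\le\sum_{k<n}E(X_k-\beta^{n-k}m_k)^+.$$

The $k$-th summand has the exponent $-1/(2R_k(\beta^{n-k}))$, which is largest for $k=n-1$.

c) We have $EY_2=x+\sqrt{\nu/\pi}$ and $0\le W_2(x)-\beta^2EY_2\le(\beta-\beta^2)EX_1^+\to0$.

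d) Accept $X_1$ if it is positive, and otherwise take the last offer. Letting the horizon tend to infinity gives $\sup_kW_k\ge\beta EX_1^+$. Conversely, $\beta^\tau Y_\tau\le\sum_i\beta^iX_i^+$ gives $\sup_kW_k\le\beta(1-\beta)^{-1}EX_1^+$. $\square$

**Theorem 4.3** *The inequality*

$$W_n(x,b,\nu)\le W_n(x,b',\nu')\qquad\text{for all }n\in\mathbb N,\ x\in\mathbb R$$

*holds*

*a) in the model without recall, iff (4.1), (4.2) and (4.3) are satisfied;*

*b) in the model with recall, iff (4.1), (4.2) and (4.4) are satisfied.*

**Proof.** (i) *Necessity.* Parts d) and a) of Lemma 4.2 give (4.1) and (4.2). With recall, part c) gives (4.4). Without recall, part b) gives $\Delta w_j(\beta)\ge0$ for all $j$, and (4.3) follows for $j\to\infty$.

(ii) *Sufficiency without recall.* Apply Theorem 3.2 with $\delta=0$ to the vectors $(\beta^kX_k)$ and $(\beta^kX_k')$. Every future offer has the forecast $m_j$ at time $j$. Thus the variances to be compared are $\beta^{2j}w_j(\gamma)$ and $\beta^{2j}w_j'(\gamma)$, where

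$$\gamma=\sum_{k>j}p_k\beta^{k-j}\in[\beta^{n-j},\beta]. \tag{4.5}$$

They are ordered by Lemma 4.1.

(iii) *Sufficiency with recall.* Since (4.1) and (4.4) imply (4.3), Lemma 4.1 is again available. We apply Lemma 3.1 to the two offer vectors, with

$$g_j=\beta^jM_j,\qquad M_j(z)=\frac1\lambda\log\sum_{i\le j}e^{\lambda z_i}.$$

Fix $j$. Then $q=\nabla M_j$ is a probability vector on $\{1,\dots,j\}$, and $\nabla^2M_j=\lambda(\operatorname{diag}q-qq^\top)$. The upper left $j\times j$ block of $D_j$ is $\Delta\nu\,I+\Delta b\,\mathbf 1\mathbf 1^\top$. Consequently

$$\operatorname{tr}(D_j\nabla^2g_j)=\lambda\beta^jT,\qquad T:=\Delta\nu\Big(1-\sum_iq_i^2\Big)\ge0.$$

In particular $\Gamma_n\ge0$.

Let $j<n$. The increments $\xi_k^t$ with $k>j$ vanish in the first $j$ coordinates. By (3.3), $\nabla C_j(t,z)$ is therefore an average of gradients $\nabla g_k$, $k>j$, taken at points which agree with $z$ in these coordinates. Each such gradient is nonnegative and has coordinate sum $\beta^k$. Its first $j$ coordinates are proportional to $q$. Hence

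$$\nabla C_j=rq+p,\qquad r\ge0,\quad p\ge0,\quad r+\sum_kp_k\le\beta^{j+1},$$

with $p$ supported on $\{j+1,\dots,n\}$.

Put $\alpha=\beta^j-r\in(0,\beta^j]$ and $\gamma=\alpha^{-1}\sum_kp_k$. Since $\sum_kp_k\le\beta^{j+1}-r\le\beta\alpha$, we have $\gamma\in[0,\beta]$. Now (2.2) and Lemma 4.1 yield

$$D_j[\nabla g_j-\nabla C_j]=D_j[\alpha q-p]=\alpha^2\big(\Delta w_j(\gamma)-T\big)\ge-\beta^jT.$$

Thus $\Gamma_j\ge0$, and Lemma 3.1 holds with $\eta=0$. Since $0\le M_j(z)-\max_{i\le j}z_i\le\lambda^{-1}\log n$, the assertion follows for $\lambda\to\infty$. $\square$

We now keep $\nu$ fixed, omit it from the notation, and put

$$b^*:=\nu\cdot\frac{(2\beta-1)^+}{1-\beta}.$$

**Corollary 4.4** *Let $0\le b<b'$.*

*a) For each fixed $n\ge2$, with or without recall, $W_n(x,b)\le W_n(x,b')$ holds for all $x$ iff*

$$\Big(1+\frac b\nu\Big)\Big(1+\frac{b'}\nu\Big)\ge\Big(\frac{\beta}{1-\beta}\Big)^2. \tag{4.6}$$

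*In particular $W_n(x,\cdot)$ is increasing on $[b^*,\infty)$ for all $x$, and $b^*$ is the smallest nonnegative number with this property.*

*b) In both models there are $n$ and $x$ such that $W_n(x,b)<W_n(x,b')$.*

*c) Without recall, $W_n(x,b)\ge W_n(x,b')$ holds for all $x$ if*

$$1+\frac{jb'}{\nu}\le\frac{\beta^{n-j}}{1-\beta^{n-j}},\qquad j=1,\dots,n-1.$$

**Proof.** We have

$$\Delta w_j(\gamma)=(b'-b)\Big((1-\gamma)^2-\frac{\gamma^2\nu^2}{(\nu+jb)(\nu+jb')}\Big). \tag{4.7}$$

a) Conditions (4.1), (4.3) and (4.4) hold, and by (4.7) condition (4.2) is equivalent to (4.6). Sufficiency follows from Theorem 4.3. Necessity for the given $n$ follows from Lemma 4.2 a).

b) Condition (4.1) fails when the two markets are interchanged.

c) The assumption makes (4.7) nonpositive on the range (4.5). Apply Theorem 3.2 with the markets interchanged. $\square$

The range in c) exhausts $[0,\infty)$ as $\beta\to1$, in agreement with Müller's result for $\beta=1$. The following version of his conjecture is true for every discount factor.

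**Corollary 4.5** *If $b+\nu$ is held fixed, then $W_n$ is decreasing in $b$, with or without recall.*

**Proof.** For fixed $b+\nu$ the quantities in (4.2), (4.3) and (4.4) are decreasing in $b$. $\square$

In other words, for given marginal distributions the value decreases with the correlation of the offers. This is an analogue for discounted selection of the inequality of Slepian (1962).

### B. Log-concave offers.

The monotonicity on $[b^*,\infty)$ does not depend on normality or on conjugate priors. Assume now the following.

(i) The $\varepsilon_k$ have a positive density $e^{-\phi}$, where $z\to\phi(z)-z^2/(2\nu)$ is convex for some $\nu\in(0,\infty]$.

(ii) We have $\theta=\theta_0+\sqrt b\,\xi$. Here $\theta_0$ is constant or has a log-concave density, and $\xi$ is an independent standard normal variable.

The case $\nu=\infty$ includes logistic, Laplace and Gumbel offers. We also admit an initial offer $s\in[-\infty,\infty)$, which may be taken at time $0$. With recall we then have $Y_k=\max\{s,X_1,\dots,X_k\}$. Denote the value by $V_n(b,s)$.

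**Theorem 4.6** *Under (i) and (ii), with or without recall, $b\to V_n(b,s)$ is increasing on*

$$\{b\ge0:\ (1-\beta)(1+b/\nu)\ge\beta\}.$$

*In particular it is increasing on $[0,\infty)$ if $\beta\le1/2$.*

**Proof.** Since $V_n$ is the maximum of $s$ and the value over $\tau\ge1$, it suffices to treat the latter. We compare the loss from ignoring a shift of the prior with the loss from ignoring a shift of the rewards.

*Step 1: Smoothing.* Let $E^x$ refer to the prior shifted by $x$. For a history $h=(h_1,\dots,h_j)$ put $g_j^y(h)=\beta^jY_j(h+y)$. Here $y$ is added to each $h_i$, but not to $s$. Define $U_n^{x,y}=g_n^y$ and

$$C_j^{x,y}(h)=E^x[U_{j+1}^{x,y}\mid h],\qquad U_j^{x,y}=\frac1\lambda\log\big(e^{\lambda g_j^y}+e^{\lambda C_j^{x,y}}\big),\qquad \pi_j^{x,y}=e^{\lambda(g_j^y-U_j^{x,y})}.$$

As in Lemma 3.1, $C_0^{0,0}$ tends to the value over $\tau\ge1$ for $\lambda\to\infty$. We therefore fix $\lambda$ and show that $C_0^{0,0}$ is increasing in $b$. Translation gives

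$$C_j^{x,y}(h)=C_j^{x+y,0}(h+y). \tag{4.8}$$

Consider a randomized rule with stopping probabilities $\pi_j(h)$ and $\pi_n=1$. Put $\rho_j=\prod_{i<j}(1-\pi_i)$ and

$$J(x,y)=E^x\sum_{j\le n}\rho_j\big(\pi_jg_j^y+H(\pi_j)/\lambda\big),$$

where $H$ is the binary entropy. Writing $\mathrm{kl}$ for the binary relative entropy, we have for $j<n$

$$U_j^{x,y}=\pi_jg_j^y+(1-\pi_j)C_j^{x,y}+\big(H(\pi_j)+\mathrm{kl}(\pi_j,\pi_j^{x,y})\big)/\lambda.$$

Multiplying by $\rho_j$, taking expectations and summing gives

$$C_0^{x,y}-J(x,y)=\frac1\lambda E^x\sum_{j<n}\rho_j\,\mathrm{kl}(\pi_j,\pi_j^{x,y}). \tag{4.9}$$

In particular $C_0^{0,0}$ is the maximum of $J(0,0)$ over all rules. It is continuous in $b\ge0$, because the law of the offers is continuous in total variation and has locally bounded second moments.

From now on fix $b>0$ in the given set, and fix the rule $\pi_j=\pi_j^{0,0}$. With $\kappa:=1/(1+b/\nu)$ the assumption reads $\beta\kappa\le1-\beta$.

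*Step 2: Shifting the prior.* We claim that for $1\le j<n$ and $\delta\in\mathbb R$

$$C_j^{\delta,0}(h)\ \text{ lies between }\ C_j^{0,0}(h)\ \text{ and }\ C_j^{0,\kappa\delta}(h). \tag{4.10}$$

The number $C_j^{x,0}(h)$ depends only on the posterior $\mu_{x,h}$ and, with recall, on the best offer. It is increasing in the best offer, and increasing in the posterior with respect to the likelihood ratio order $\le_{lr}$. This follows by the backward induction behind Theorem 4.1 of Müller (1996), cf. Rieder (1991). Indeed, $e^{-\phi(z-\theta)}$ is $TP_2$. So the updated posterior is $\le_{lr}$-increasing in the old posterior and in the new offer $z$, and the law of $z$ is stochastically increasing in the old posterior.

Write the prior density as $e^{-\psi}$. Then $\psi''\ge0$, since convolution preserves log-concavity (Prékopa (1973)). Also $\psi''\le1/b$, since $e^{\theta^2/(2b)-\psi(\theta)}$ is a Laplace transform and hence log-convex.

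Let $\delta>0$. Convexity of $\psi$ gives $\mu_{0,h}\le_{lr}\mu_{\delta,h}$. The logarithm of the density ratio of $\mu_{\kappa\delta,h+\kappa\delta}$ to $\mu_{\delta,h}$ has, almost everywhere, the derivative

$$\psi'(\theta-\delta)-\psi'(\theta-\kappa\delta)+\sum_{i\le j}\big(\phi'(h_i+\kappa\delta-\theta)-\phi'(h_i-\theta)\big)\ \ge\ -\frac{(1-\kappa)\delta}{b}+\frac{\kappa\delta}{\nu}=0.$$

Thus $\mu_{\delta,h}\le_{lr}\mu_{\kappa\delta,h+\kappa\delta}$, and (4.8) yields (4.10). For $\delta<0$ all inequalities are reversed.

*Step 3: Comparing the two shifts.* Let

$$d_j^{x,y}=(g_j^y-C_j^{x,y})-(g_j^0-C_j^{0,0}).$$

By induction, $y\to C_j^{0,y}$ is increasing with Lipschitz constant $\beta^{j+1}$. Hence $|d_j^{0,\delta}|\le|\delta|$, and by (4.10)

$$|d_j^{\delta,0}|\le|C_j^{0,\kappa\delta}-C_j^{0,0}|\le\beta^{j+1}\kappa|\delta|.$$

Suppose that recall is not allowed, or that $\max_ih_i>s+|\delta|$. Then $g_j^\delta-g_j^0=\beta^j\delta$, so

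$$|d_j^{0,\delta}|\ge\beta^j(1-\beta)|\delta|\ge|d_j^{\delta,0}|.$$

If recall is allowed and $\max_ih_i<s-|\delta|$, then $g_j^\delta=g_j^0$. As $\kappa\le1$, we again get

$$|d_j^{0,\delta}|=|C_j^{0,\delta}-C_j^{0,0}|\ge|d_j^{\delta,0}|.$$

The probability of the remaining histories tends to zero with $\delta$.

Uniformly in the history,

$$\mathrm{kl}(\pi_j,\pi_j^{x,y})=\tfrac12\lambda^2\pi_j(1-\pi_j)(d_j^{x,y})^2+O(|d_j^{x,y}|^3).$$

In particular the integrand in (4.9) at $(x,y)=(\delta,0)$ is $O(\delta^2)$. Replacing $E^\delta$ by $E^0$ there causes an error $o(\delta^2)$. Since $C_0^{\delta,0}=C_0^{0,\delta}$ by (4.8), we conclude from (4.9) that

$$J(\delta,0)\ge J(0,\delta)-o(\delta^2)\qquad(\delta\to0). \tag{4.11}$$

*Step 4: Conclusion.* We have $J(x,0)=Eu(\theta_0+x+\sqrt b\,\xi)$, where $u(\theta)$ is the smoothed reward of the fixed rule given $\theta$. The function $u$ has at most linear growth. So $J(x,0)$ is smooth in $(x,b)$ and satisfies $\partial_bJ=\frac12\partial_x^2J$.

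The function $y\to J(0,y)$ is convex. Adding (4.11) for $\delta$ and $-\delta$ therefore gives $\partial_x^2J(0,0)\ge0$, and hence $\partial_bJ(0,0)\ge0$.

Finally, $C_0^{0,0}\ge J(0,0)$ for all prior variances, with equality at $b$. Thus the lower right Dini derivative of $C_0^{0,0}$ at $b$ is nonnegative. This holds at every $b>0$ of the given interval, and a continuous function with this property is increasing. $\square$

By Corollary 4.4 a), normal offers show that the interval in Theorem 4.6 cannot be enlarged.

## 5 Numerical Examples.

Let $\nu=1$ and $\beta=0.9$, so that $b^*=8$. Without recall, (2.4) gives the following values.

| $b$ | 0 | 3 | 8 | 24 | 80 | 224 |
|---|---|---|---|---|---|---|
| $W_2(0,b)$ | 0.359 | 0.233 | 0.215 | 0.244 | 0.359 | 0.560 |

Condition (4.6) reads $(1+b)(1+b')\ge81$. Hence an unknown mean with prior $\mathcal N(x,80)$ is at least as good as the known mean $x$. This holds for every $x$, horizon and cost, with or without recall, and no smaller positive variance has this property.

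For $n=3$ and no recall, Corollary 4.4 shows that the value is decreasing on $[0,3.26]$ and increasing on $[8,\infty)$ for all $x$. In between, the comparison can depend on $x$. If $4\le b<b'\le8$, then Lemma 4.2 and (4.7) show that $b$ is better for large positive $x$, and $b'$ for large negative $x$. Our results do not determine the shape of $b\to W_n(x,b)$ on all of $[0,b^*]$ for a single fixed $x$.

Recall can change the comparison of two markets. Take $\beta=1/2$, $(b,\nu)=(0,2)$ and $(b',\nu')=(8,1)$. Then (4.1)–(4.3) hold, but (4.4) fails. Without recall the second market is always at least as good. With recall the first one is strictly better for $n=2$ and large negative $x$.
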